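\documentclass{ifacconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[IFAC]{altthm-styles}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}

\begin{document}
\begin{frontmatter}

\title{Global Control-Aware Design under a Random Price: Outer and Inner Costs Add at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the global minimization of the optimal value of a control problem over $l$ design parameters. The cost is smooth, up to convex penalties, and strongly convex in the control with condition number $\chi$. It may be nonconvex in the design and have spurious local minima. In the worst case, accuracy $\varepsilon$ then requires order $\varepsilon^{-l/2}$ gradient evaluations. We show that this is exceptional among linear prices on the design. A bilevel proximal scheme with a fixed number of inner iterations returns an $\varepsilon$-global solution for every bounded price, and it converges linearly for almost every one. If the price is uniform on a ball of normalized radius $\sigma$, a predictor reduces the expected number of evaluations to $O(\sqrt\chi+C^l\sigma^{-l/2})\log(1/\varepsilon)$, plus a large constant independent of $\varepsilon$. At high accuracy, global design thus costs one solution of the control problem plus a search term that does not depend on $\chi$. For large $\chi$ and small $\sigma$, both terms are necessary for all randomized first-order algorithms, the first up to a universal factor and the second up to a factor depending only on $l$.
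\end{abstract}

\begin{keyword}
Bilevel optimization, Control co-design, Global optimization, Proximal gradient descent, Smoothed analysis.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In control-aware design \citep[see, e.g.,][]{Garcia2019}, an outer loop selects a few plant parameters and an inner loop evaluates them by solving an optimal control problem. Since the inner problem is expensive, one would like to know how little of it must be solved. \Citet{Cunis2022} proved by a small-gain argument that a fixed number of warm-started proximal gradient iterations per outer step is enough. Their guarantee assumes that every stationary design is globally optimal. They verified this for a parameter that enters the dynamics additively and left further conditions open. The assumption can fail already for a scalar plant with an adjustable input gain (Section~\ref{sec:special}).

Related guarantees are local or rely on convexity. Alternating proximal schemes converge to critical points \citep{Bolte2014}, and time-scale separation transfers convergence from a reduced iteration that is assumed to converge \citep{Carnevale2026}. For jointly convex problems, \citet{Gladin2021} nest a fast gradient method in a cutting-plane method, and \citet{Kovalev2022} separate the costs of two smooth, strongly convex blocks. \Citet{Fomin2026} avoid accurate inner solutions in convex--concave problems with a small block. Without convexity, accuracy $\varepsilon$ in $l$ parameters takes order $\varepsilon^{-l/2}$ evaluations in the worst case \citep{Nemirovsky1983}, and grid methods solve a convex problem at each grid point \citep{Vavasis1992}. Branch and bound converges linearly on well-behaved instances \citep{Du1994,Munos2011,Dym2019}, and it admits instance-dependent bounds under inexact evaluations \citep{Montbrun2024}. Those rates depend on the unknown landscape.

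In this paper, we make no assumption on the landscape beyond smoothness. Instead, the design carries a linear price, such as a cost per unit of mass or of actuator size, and we average the computational effort over a ball of prices. This is a smoothed analysis \citep{Spielman2004} in which only $l$ numbers are random; \citet{Kelner2007} studied low-rank quasi-concave minimization in a related spirit. It also describes the mean effort when prices are swept to explore a design trade-off.

Let the cost be strongly convex in the control with condition number $\chi$, and let $\sigma\le1$ be the normalized radius of the ball of prices. Our main result is that a globally $\varepsilon$-optimal design and control can be found with
\begin{align}\label{eq:main}
 \big(5\sqrt\chi+2\cdot280^l\sigma^{-l/2}\big)\log_4(1/\varepsilon)+O(1)
\end{align}
expected gradient evaluations as $\varepsilon\to0$. The dependence on the accuracy drops from polynomial to logarithmic, and the inner and outer costs add rather than multiply. The inner term is that of solving the control problem for \emph{one} design, with a constant independent of $l$ and $\sigma$. For large $\chi$ and small $\sigma$, we prove that no algorithm improves on either term, except by a universal factor in the first and a factor depending on $l$ in the second. We are not aware of an earlier characterization of this kind, even for the outer problem alone.

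The results concern few parameters and high accuracy. The $O(1)$ term in \eqref{eq:main} is very large, so we also give a multiplicative bound that has no such term. Optimality always refers to the problem with the realized price. Constraints that couple design and control are not covered.

Several tools are borrowed. We search over the argument of the normal map of \citet{Robinson1992}, and we discard cells by the quasi-lower bounds of \citet{Dym2019}. The counting argument uses the parametrization of \citet{Minty1962}, much as \citet{Dudley1974} used nearest-point maps to approximate convex bodies. Warm starts come from a tangent predictor \citep{Allgower1990}, whose failures we bound by the theorem of \citet{Dorronsoro1985}.

\paragraph*{Notation}
The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\B$ is the closed unit ball of $\R^l$. We write $(t)_+=\max\{t,0\}$. A constant $C(\cdot)$ depends only on its arguments and may change between occurrences.

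\section{Preliminaries}

We use the following standard facts on the proximity operator.

\begin{property}\label{prop:prox}
Let $P$ be proper, convex, and lower semicontinuous. Then $p=\prox_P(z)$ if and only if $z-p\in\partial P(p)$. Both $\prox_P$ and $\operatorname{id}-\prox_P$ are nonexpansive.
\end{property}

\subsection{Problem Statement}

Let $U$ and $P$ be proper, convex, lower semicontinuous penalties on the control $\bu\in\R^d$ and the design $p\in\R^l$. Their domains $\mathcal U$ and $\mathcal P$ are compact, with $0\in\mathcal P\subset R\B$. For a continuously differentiable cost $J$ and a price $\xi\in\R^l$, define
\begin{align*}
 \bar J(p)&=\min_{\bu}J(\bu,p)+U(\bu),\\
 F_\xi(\bu,p)&=J(\bu,p)+U(\bu)+P(p)+\langle\xi,p\rangle,\\
 f_\xi(p)&=\bar J(p)+P(p)+\langle\xi,p\rangle .
\end{align*}
Denote the inner minimizer by $\bar\bu(p)$ and the global minimum of $f_\xi$ by $f_\xi^\star$.

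\begin{assumption}\label{ass:main}
The following hold with known constants.
\begin{itemize}
\item For $p\in\mathcal P$, the function $J(\cdot,p)$ is $\mu$-strongly convex on $\R^d$ with $L$-Lipschitz gradient.
\item For $\bu,\bu'\in\mathcal U$ and $p,p'\in\mathcal P$,
\begin{align*}
 |\nabla_\bu J(\bu,p)-\nabla_\bu J(\bu,p')|&\le M|p-p'|,\\
 |\nabla_pJ(\bu,p)-\nabla_pJ(\bu',p)|&\le M|\bu-\bu'|,\\
 |\nabla_pJ(\bu,p)-\nabla_pJ(\bu,p')|&\le L_p|p-p'|,
\end{align*}
and $\rho>0$ satisfies $L_p+M^2/\mu\le\rho$.
\item A point $\bu^0\in\mathcal U$ with $|\bu^0-\bar\bu(0)|\le R\sqrt{\rho/\mu}$ is given.
\end{itemize}
\end{assumption}

The last item can be met by a preliminary inner solve whose cost does not depend on the target accuracy.

\begin{problem}\label{prob:main}
Given $\xi$ and $\varepsilon>0$, find $(\bu,p)$ such that $F_\xi(\bu,p)\le f_\xi^\star+\varepsilon$.
\end{problem}

An \emph{oracle call} returns $J$ and its gradient at a point of $\R^d\times\mathcal P$. We count the number $T$ of such calls. The penalties and their proximity operators are known.

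We measure designs in units of $R$, controls in units of $R\sqrt{\rho/\mu}$, costs in units of $\rho R^2$, and prices in units of $\rho R$. From now on, therefore,
\begin{align*}
 R=\rho=\mu=1,\qquad L=\chi,\qquad L_p+M^2\le1,
\end{align*}
where $\chi$ is the original ratio $L/\mu$. We take $\varepsilon\le1$ and $|\xi|\le1$. In all expectations, $\xi$ is uniform on $\sigma\B$ with $0<\sigma\le1$, independently of the instance. A ball with another center is covered by moving a linear term into $J$.

\subsection{Sensitivity of Optimal Control}

Strong monotonicity of the inner optimality conditions gives $|\bar\bu(p)-\bar\bu(p')|\le M|p-p'|$. Hence $q(p)=\nabla_pJ(\bar\bu(p),p)$ is $1$-Lipschitz on $\mathcal P$. Since $\bar\bu(p)$ is feasible for every design $p'\in\mathcal P$,
\begin{align}\label{eq:upper}
 \bar J(p')\le\bar J(p)+\langle q(p),p'-p\rangle+\tfrac12|p'-p|^2 .
\end{align}
For $z\in\R^l$, define
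\begin{align*}
 v(z)&=\bar\bu(\prox_Pz),\\
 \mathcal N(z)&=z-\prox_Pz+q(\prox_Pz).
\end{align*}
By Property~\ref{prop:prox}, $v$ is $1$-Lipschitz and the normal map $\mathcal N$ is $2$-Lipschitz. Neither depends on $\xi$.

\begin{lemma}\label{lem:normal}
Let $p^\star$ be a global minimizer of $f_\xi$ and $z^\star=p^\star-q(p^\star)-\xi$. Then $p^\star=\prox_Pz^\star$, $\mathcal N(z^\star)=-\xi$, and
\begin{align*}
 f_\xi(\prox_Pz)\le f_\xi^\star+\tfrac12|z-z^\star|^2\quad\text{for all }z\in\R^l .
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{eq:upper} and convexity of $P$, we have $-q(p^\star)-\xi\in\partial P(p^\star)$, which gives the first two claims. Let $p=\prox_Pz$ and $\Delta=p-p^\star$. From \eqref{eq:upper} and $z-p\in\partial P(p)$,
\begin{align*}
 f_\xi(p)-f_\xi^\star&\le\langle q(p^\star)+\xi+z-p,\Delta\rangle+\tfrac12|\Delta|^2\\
 &=\langle z-z^\star,\Delta\rangle-\tfrac12|\Delta|^2\le\tfrac12|z-z^\star|^2 ,
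\end{align*}
as claimed.
\end{proof}

\subsection{Near-Optimal Designs}

Let $\check f$ be the closed convex hull of $\bar J+P$. For $e\ge0$, the set
\begin{align*}
 A_\xi(e)=\{p\mid\check f(p)+\langle\xi,p\rangle\le f_\xi^\star+e\}\subset\mathcal P
\end{align*}
is compact and convex, and it contains all $e$-optimal designs. We measure the size of a compact convex set $A$ by
\begin{align*}
 V(A,t)=\vol(A+t\B)/\vol(t\B),\qquad t>0 .
\end{align*}
A maximal subset of $A$ with mutual distances greater than $2t$ has at most $V(A,t)$ points. Thus $A$ is covered by at most $V(A,t)$ balls of radius $2t$ centered in $A$, and one center may be prescribed. By Steiner's formula, $V(A,t)-1$ is a polynomial in $1/t$ with nonnegative coefficients and no constant term. Therefore
\begin{align}\label{eq:steiner}
 V(A,t)-1\le(r/t)\,V(A,r)\quad\text{for }t\ge r .
\end{align}

The next estimate is uniform over scales, whatever the landscape.

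\begin{lemma}\label{lem:count}
For all $e\ge0$ and $t>0$,
\begin{align*}
 \E\,V(A_\xi(e),t)\le3^l\big(1+t^{-1}\sqrt{e/\sigma}\big)^l .
\end{align*}
\end{lemma}
\begin{proof}
If $t\ge1$, then $V\le2^l$ since $A_\xi(e)\subset\B$. Let $t<1$, and let $\pi(y)$ minimize $\check f+\frac\sigma2|\cdot|^2-\langle y,\cdot\rangle$. For fixed $\xi$, the map $x\mapsto\pi(\sigma x-\xi)$ is the proximity operator of $(\check f+\langle\xi,\cdot\rangle)/\sigma$. For $p\in A_\xi(e)$, the subgradient inequality at its image gives $\sigma|p-\pi(\sigma p-\xi)|^2\le e$. By Property~\ref{prop:prox},
\begin{align*}
 |x-\pi(\sigma x-\xi)|\le t+\sqrt{e/\sigma}
\end{align*}
for all $x\in A_\xi(e)+t\B$. For such $x$ and $|\xi|\le\sigma$, the vector $y=\sigma x-\xi$ lies in $3\sigma\B$. The substitution $(x,\xi)\mapsto(x,y)$ preserves volume, so
\begin{multline*}
 \int_{\sigma\B}\vol(A_\xi(e)+t\B)\,d\xi\\
 \le\vol(3\sigma\B)\vol\big((t+\sqrt{e/\sigma})\B\big).
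\end{multline*}
Divide by $\vol(\sigma\B)\vol(t\B)$.
\end{proof}

\subsection{Flat Cubes}

One oracle call yields $g^0=\nabla_pJ(\bu^0,0)$. Since $|g^0-q(p^\star)|\le2$, we have $|z^\star+g^0|\le4$. Hence $z^\star$ lies in the closed cube $Q_0$ with center $-g^0$ and side $8$. This cube does not depend on $\xi$.

Halving all sides $j$ times produces the cubes of \emph{level} $j$, which have half-diagonal $r_j=4\sqrt l\,2^{-j}$. A cube $Q$ has center $z_Q$ and design $p_Q=\prox_Pz_Q$. We call a cube of level $j$ \emph{$\vartheta$-flat} if there is an affine map $\Theta$ with $|v-\Theta|\le\vartheta r_j$ on that cube.

The solution map need not be differentiable, because the active constraints change. Nevertheless, it is flat at most locations and scales. The following version of the theorem of \citet{Dorronsoro1985} is proved in the appendix.

\begin{lemma}\label{lem:flat}
Let $\vartheta>0$, and let $b_j$ be the number of cubes of level $j$ that are not $\vartheta$-flat. Then $\sum_{j\ge0}b_jr_j^l\le C(l,\vartheta)$.
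\end{lemma}

\section{Complexity Analysis}

We first describe the inner and the outer loop and bound the cost of their direct interconnection. We then show that a predictor makes the two costs additive, and we close with lower bounds.

\subsection{Inner Gradient Descent}

Call $\bu$ an \emph{$r$-solution} at $p$ if
\begin{align*}
 J(\bu,p)+U(\bu)\le\bar J(p)+r^2/2 .
\end{align*}
This implies $\bu\in\mathcal U$ and $|\bu-\bar\bu(p)|\le r$.

A \emph{cycle} consists of $\kappa=\lceil4\sqrt\chi\rceil$ accelerated proximal gradient iterations (FISTA) at a fixed design. Started at $\bu$, it ends with a cost gap of at most $2\chi|\bu-\bar\bu(p)|^2/(\kappa+1)^2$ \citep[Theorem~10.34]{Beck2017}. Its output is thus an $\eta|\bu-\bar\bu(p)|$-solution, where
\begin{align*}
 \eta=2\sqrt\chi/(\kappa+1)<1/2 .
\end{align*}
A sufficiently good guess can be certified by a single iteration.

\begin{lemma}\label{lem:test}
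Let $\bu_+=\prox_{U/\chi}(\bu-\chi^{-1}\nabla_\bu J(\bu,p))$. Then $\bu_+$ is a $\chi|\bu-\bu_+|$-solution at $p$, and $|\bu-\bu_+|\le2|\bu-\bar\bu(p)|$.
\end{lemma}
\begin{proof}
The map $\phi=\operatorname{id}-\chi^{-1}\nabla_\bu J(\cdot,p)$ is nonexpansive. The vector $\chi(\phi(\bu)-\phi(\bu_+))$ is a subgradient of the $1$-strongly convex function $J(\cdot,p)+U$ at $\bu_+$, which gives the first claim. The second holds because $\bu\mapsto\bu_+$ is nonexpansive and fixes $\bar\bu(p)$.
\end{proof}

\subsection{Outer Proximal Search}

Let $m=\lceil\log_4(16l/\varepsilon)\rceil$, so that $r_m^2\le\varepsilon$. The only \emph{candidate} of level $0$ is $Q_0$. For $j=0,\ldots,m$, the outer loop performs three steps.
\begin{enumerate}
\item For each candidate $Q$ of level $j$, obtain an $r_j$-solution $\bu_Q$ at $p_Q$.
\item With one call per candidate, evaluate $F_Q=F_\xi(\bu_Q,p_Q)$ and $g_Q=\nabla_pJ(\bu_Q,p_Q)$.
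\item Declare $Q$ a \emph{survivor} if
\begin{subequations}\label{eq:tests}
\begin{align}
 |z_Q-p_Q+g_Q+\xi|&\le3r_j,\label{eq:test-a}\\
 F_Q&\le\min\nolimits_{Q'}F_{Q'}+r_j^2,\label{eq:test-b}
\end{align}
\end{subequations}
where $Q'$ ranges over the candidates of level $j$. The children of the survivors are the next candidates.
\end{enumerate}
The output is the pair $(\bu_Q,p_Q)$ of level $m$ with the least $F_Q$.

Fix a global minimizer $p^\star$ with its point $z^\star$. Write $A_j=A_\xi(2r_j^2)$ and
\begin{align*}
 n=280^l\sigma^{-l/2}.
\end{align*}

\begin{lemma}\label{lem:outer}
For any choice of the $r_j$-solutions in step~1, the following hold at every level $j$.
\begin{enumerate}
\item[(a)] Every cube containing $z^\star$ survives, and $\min_QF_Q\le f_\xi^\star+r_j^2$.
\item[(b)] Every survivor satisfies $|\mathcal N(z_Q)+\xi|\le4r_j$ and $p_Q\in A_j$.
\item[(c)] For $t\ge r_j$, there are at most $V(A_j,t)$ balls of radius $9t$, one centered at $z^\star$, such that each survivor lies in one of them.
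\item[(d)] The expected number of candidates is at most $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $|g_Q-q(p_Q)|\le r_j$, the left-hand side of \eqref{eq:test-a} differs from $|\mathcal N(z_Q)+\xi|$ by at most $r_j$. If $z^\star\in Q$, then $Q$ is a candidate by induction. Lemma~\ref{lem:normal} gives $|\mathcal N(z_Q)+\xi|\le2r_j$ and $F_Q\le f_\xi^\star+r_j^2$. As every $F_{Q'}$ is at least $f_\xi^\star$, both tests are passed. This proves (a), and (b) then follows from \eqref{eq:tests}.

The map $\Phi(p)=p-q(p)-\xi$ is $2$-Lipschitz with $\Phi(p^\star)=z^\star$. By (b), a survivor satisfies $|z_Q-\Phi(p_Q)|\le4r_j$. Cover $A_j$ by at most $V(A_j,t)$ balls of radius $2t$ centered in $A_j$, one at $p^\star$. If $p_Q$ lies in the ball centered at $a$, then all of $Q$ is within $5r_j+4t\le9t$ of $\Phi(a)$. This is (c).

A cube of level $j$ has side $2r_j/\sqrt l$, and $\vol\B\le(2\pi\mathrm e/l)^{l/2}$. Hence a ball of radius $9r_j$ contains at most $19^l$ such cubes. Lemma~\ref{lem:count} gives
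\begin{align}\label{eq:EV}
 \E\,V(A_j,r_j)\le7.3^l\sigma^{-l/2}.
\end{align}
Each survivor has $2^l$ children and $2\cdot19\cdot7.3<280$, so (d) follows.
\end{proof}

The \emph{fixed-budget scheme} implements step~1 by two cycles, started from the parent's control, or from $\bu^0$ for $Q_0$. Since $v$ is $1$-Lipschitz, the initial error is at most $r_{j-1}+r_j=3r_j$ (and at most $2\le3r_0$ for $Q_0$). Two cycles therefore produce an $r_j$-solution.

\begin{theorem}\label{thm:fixed}
Under Assumption~\ref{ass:main}, the fixed-budget scheme solves Problem~\ref{prob:main} for every $\xi\in\B$, and
\begin{align*}
 \E\,T\le1+(2\kappa+1)\,n\,(m+1).
\end{align*}
For almost every $\xi\in\B$, the global minimizer $p^\star$ is unique, $T=O(\log(1/\varepsilon))$, and the output is within $O(\sqrt\varepsilon)$ of $(\bar\bu(p^\star),p^\star)$ as $\varepsilon\to0$. The implied constants depend on $\xi$ and on the instance.
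\end{theorem}
\begin{proof}
The first sentence follows from Lemma~\ref{lem:outer}(a) and (d). The function $\psi(\xi)=f_\xi^\star$ is finite and concave, hence twice differentiable almost everywhere by Aleksandrov's theorem. At such a point, every minimizer equals $\nabla\psi(\xi)$, and there is $\Gamma$ such that, for small $\zeta$,
\begin{align*}
 \psi(\xi+\zeta)\ge\psi(\xi)+\langle p^\star,\zeta\rangle-\Gamma|\zeta|^2 .
\end{align*}
For $p\in A_\xi(e)$, we also have $\psi(\xi+\zeta)\le\psi(\xi)+e+\langle p,\zeta\rangle$. Taking $\zeta$ of length $\sqrt e$ along $p^\star-p$ gives $|p-p^\star|\le(1+\Gamma)\sqrt e$ for small $e$. Thus $V(A_j,r_j)$ is bounded in $j$, and so is the number of candidates. The bound on the output follows with $e=\varepsilon$ and the Lipschitz continuity of $\bar\bu$.
\end{proof}

\subsection{Interconnection through a Predictor}

The fixed-budget scheme spends order $\sqrt\chi$ iterations on every candidate. We now concentrate this effort on about one design per level. The construction uses integers $k\ge2$ and $b,K\ge1$, chosen below.

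Levels $j<k$ are treated as before. At level $j\ge k$, the \emph{anchors} are the ancestors of level $i=j-k$ of the current candidates. Each anchor $S$ was a survivor, and its parent $S'$ was an anchor one level earlier. The anchor carries an affine model
\begin{align*}
 \hat v_S(z)=\bw_S+G_S(z-z_S),
\end{align*}
which is computed as follows.
\begin{itemize}
\item If $K$ divides $i$, the model is \emph{refreshed}. Starting from $\bu_S$, run $b$ cycles at $\prox_Pz$ for each of the $l+1$ points $z=z_S$ and $z=z_S+(r_i/\sqrt l)\mathbf e_a$, where $\mathbf e_1,\dots,\mathbf e_l$ are the unit vectors. Let $\hat v_S$ interpolate the results.
\item Otherwise, set $G_S=G_{S'}$, and obtain $\bw_S$ by one cycle at $p_S$ started from $\hat v_{S'}(z_S)$.
\end{itemize}
For a candidate $Q$ in $S$, apply Lemma~\ref{lem:test} at $p_Q$ to $\bu=\hat v_S(z_Q)$. If $\chi|\bu-\bu_+|\le r_j$, \emph{accept} $\bu_Q=\bu_+$. Otherwise, \emph{reject} it and run two cycles from the parent's control. We call this the \emph{predictor scheme}. Both branches give an $r_j$-solution, so Lemma~\ref{lem:outer} applies.

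It remains to show that anchors are few and rejections are rare.

\begin{lemma}\label{lem:anchors}
For each $\delta'>0$, there is $k=k(l,\sigma,\delta')$ such that the expected number of anchors is at most $1+\delta'$ at every level.
\end{lemma}
\begin{proof}
Let $t=2^{-k/2}r_i$, so that $r_{j-1}/t=2^{1-k/2}\le1$. Take $k$ so large that $18t$ is less than the side $2r_i/\sqrt l$. The candidates of level $j$ lie in the survivors of level $j-1$, and hence in the balls of Lemma~\ref{lem:outer}(c) for that level. Each ball meets at most $2^l$ cubes of level $i$.

Let $Z$ be the set of points of $Q_0$ within $9t$ of the boundary of a cube of level $i$. The ball centered at $z^\star$ meets only one cube unless $z^\star\in Z$, in which case $-\xi\in\mathcal N(Z)$. The number of anchors is therefore at most
\begin{align*}
 1+2^l\,\mathbf 1_{\{-\xi\in\mathcal N(Z)\}}+2^l\big(V(A_{j-1},t)-1\big).
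\end{align*}
Since $\mathcal N$ is $2$-Lipschitz,
\begin{align*}
 \vol\mathcal N(Z)\le2^l\vol Z\le2^l\cdot9l^{3/2}2^{-k/2}\vol Q_0 .
\end{align*}
Together with \eqref{eq:steiner} and \eqref{eq:EV}, this bounds the expectation by $1+C(l,\sigma)2^{-k/2}$.
\end{proof}

Fix $\delta\in(0,1]$, set $\delta'=\delta/3$, and take $k$ from Lemma~\ref{lem:anchors}. Then choose, in this order,
\begin{gather*}
 \theta=\frac{2^{-k-2}}{\chi},\qquad b\ \text{ with }\ \gamma=2^{1-b}\le\frac{(1-2\eta)\theta}{6l},\\
 K=\lceil(l+1)b/\delta'\rceil,\qquad\vartheta=\gamma2^{-K}.
\end{gather*}
All of these depend only on $l$, $\sigma$, $\chi$, and $\delta$.

\begin{lemma}\label{lem:reject}
The expected total number of rejections is at most $C(l,\sigma,\chi,\delta)$, independently of $\varepsilon$.
\end{lemma}
\begin{proof}
Let $S_0$ be an anchor whose level $i_0$ is a multiple of $K$. Suppose first that $S_0$ is $\vartheta$-flat with affine map $\Theta$. The refresh starts with errors of at most $2r_{i_0}$ and ends with errors of at most $\gamma r_{i_0}$. The interpolated values thus differ from those of $\Theta$ by at most $2\gamma r_{i_0}$. Each column of $G_{S_0}-D\Theta$ has norm at most $4\gamma\sqrt l$, so its operator norm is at most $4\gamma l$.

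Let $S\subset S_0$ be an anchor of level $i\in[i_0,i_0+K)$. Then $G_S=G_{S_0}$ and $|v-\Theta|\le\gamma r_i$ on $S$. For $z\in S$, we obtain
\begin{align}\label{eq:model}
 |\hat v_S(z)-v(z)|\le|\bw_S-v(z_S)|+6\gamma l\,r_i .
\end{align}
We claim that $|\bw_S-v(z_S)|\le\theta r_i$. This holds for $S_0$ since $\gamma\le\theta$. If it holds for $S$, then \eqref{eq:model} is at most $2(1-\eta)\theta r_i$. After one cycle, the error at the center of a child is at most
\begin{align*}
 2\eta(1-\eta)\theta r_i\le\theta r_i/2=\theta r_{i+1},
\end{align*}
which proves the claim. Consequently, \eqref{eq:model} is at most $2\theta r_i=r_{i+k}/(2\chi)$. By Lemma~\ref{lem:test}, every prediction made by $S$ is accepted.

Each rejected candidate therefore descends, by fewer than $k+K$ generations, from a survivor $S_0$ that is not $\vartheta$-flat. A cube has at most $2^{(k+K)l}$ such descendants. By Lemma~\ref{lem:outer}(b), a given cube of level $i$ survives only if $\xi$ lies in a fixed ball of radius $4r_i$. This has probability at most $(4r_i/\sigma)^l$. Since flatness does not depend on $\xi$, the expected number of rejections is at most
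\begin{align*}
 2^{(k+K)l}(4/\sigma)^l\sum\nolimits_{i\ge0}b_ir_i^l ,
\end{align*}
and Lemma~\ref{lem:flat} completes the proof.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:additive}
Let Assumption~\ref{ass:main} hold and $\delta\in(0,1]$. The predictor scheme solves Problem~\ref{prob:main} for every $\xi\in\B$, and
\begin{align*}
 \E\,T\le\big((1+\delta)\kappa+2n\big)\,m+C(l,\sigma,\chi,\delta),
\end{align*}
where $\kappa=\lceil4\sqrt\chi\rceil$, $n=280^l\sigma^{-l/2}$, and $m=\lceil\log_4(16l/\varepsilon)\rceil$. The constant does not depend on $\varepsilon$, on $d$, or on the instance.
\end{theorem}
\begin{proof}
Correctness is Lemma~\ref{lem:outer}(a). The levels $j<k$ contain at most $2^{kl}$ cubes and have bounded cost. Every later candidate takes one call for the test and one for step~2, which gives at most $2nm$ calls in expectation. Each rejection adds $2\kappa$ calls, and their expected total is bounded by Lemma~\ref{lem:reject}.

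At most $m$ levels have anchors, and at most $m/K+1$ of them are refreshed. By Lemma~\ref{lem:anchors}, the expected number of cycles spent on anchors is at most
\begin{multline*}
 (1+\delta')\big(m+(l+1)b\,(m/K+1)\big)\\
 \le(1+\delta')^2m+2(l+1)b .
\end{multline*}
Finally, $(1+\delta')^2\le1+\delta$.
\end{proof}

\begin{remark}
One cycle per level is the schedule by which restarted FISTA solves the control problem of a single, known design, halving the error each time. Theorem~\ref{thm:additive} says that the global search needs asymptotically only $1+\delta$ times as many cycles. Almost every other design receives one inner iteration.
\end{remark}

\subsection{Lower Bounds}

Call a possibly randomized algorithm \emph{admissible} if it solves Problem~\ref{prob:main} with probability at least $2/3$ on every normalized instance of Assumption~\ref{ass:main} with the given $l$ and $\chi$, for any $d$. The probability is over $\xi$ and the algorithm's own randomness. No certificate is required, and the algorithm may fail on some prices.

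The first bound hides sparse wells at all scales, so that finding one well says nothing about the others.

\begin{proposition}\label{prop:outer}
Let $\sigma\le10^{-7}/l$ and $\varepsilon\le\sigma/16$. For every admissible algorithm, there is an instance with
\begin{align*}
 \E\,T+1\ge c_l\,\sigma^{-l/2}\lfloor\log_4(\sigma/(4\varepsilon))\rfloor ,
\end{align*}
where $c_l=(128l)^{-l/2}/(6a_l)$ and $a_l=1+\log_2(600\sqrt l)$.
\end{proposition}
\begin{proof}
Let $s=(128\sigma l)^{-1/2}$, so $s\ge200$. Consider the half-open dyadic cubes of $\R^l$ whose side $h$ satisfies $128\varepsilon<h^2\le32\sigma$. They come in $\nu\ge\lfloor\log_4(\sigma/(4\varepsilon))\rfloor\ge1$ sizes. \emph{Mark} each cube independently with probability $\alpha=3/(\nu s^l)$. In each maximal marked cube, with center $c$ and side $h$, place the well
\begin{align*}
 \frac{h^2}{64}\Big(1-\frac{4|p-c|^2}{h^2}\Big)_+^2 .
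\end{align*}
The wells lie in disjoint cubes, and their sum $W$ has a $\frac12$-Lipschitz gradient. Take
\begin{align*}
 J(\bu,p)=\tfrac12|\bu|^2+\sigma|p|^2-W(p)
\end{align*}
and $\bu^0=0$, and let $U$ and $P$ be indicators of unit balls. Assumption~\ref{ass:main} holds. Up to a constant, $f_\xi$ equals $\sigma|p-p_0|^2-W(p)$ on $\B$, where $p_0=-\xi/(2\sigma)$ satisfies $|p_0|\le1/2$. We condition on $\xi$ and on the algorithm's randomness.

Call a cube \emph{near} if $|c-p_0|_\infty\le sh$. Its center then lies in $\B$, and its ancestors are near as well. There are at least $s^l$ near cubes of each size, so one of them is marked with probability at least $1-\mathrm e^{-3}$. In that event, some maximal marked cube is near, and the value at its center is at most $h^2/128-h^2/64<-\varepsilon$. A correct output $\hat p$ must then satisfy $\sigma|\hat p-p_0|^2<W(\hat p)$. It therefore lies in a marked cube whose side $h$ satisfies $|\hat p-p_0|<\sqrt{2l}\,sh$. This cube is within $3\sqrt l\,sh$ of $p_0$.

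Call a cube \emph{central} if it contains a point with $|p-p_0|_\infty\le sh/200$. At most $(s/100+2)^l\le(s/50)^l$ cubes of each size are central. The probability that any of them is marked is thus at most $3/50$.

Call a cube \emph{eligible} if it is not central and lies within $3\sqrt l\,sh$ of $p_0$. Its points satisfy $sh/200<|p-p_0|\le3\sqrt l\,sh$. Hence any point belongs to at most $a_l$ eligible cubes.

The oracle's answer at $p$ is determined by the marks of the cubes containing $p$. Reveal these marks at each call and at the output. Each newly revealed cube is marked with probability $\alpha$, independently of the past. A marked eligible cube is thus revealed with probability at most $\alpha a_l\,\E(T+1)$. Averaging over everything gives
\begin{align*}
 2/3\le\mathrm e^{-3}+3/50+\alpha a_l\,\E(T+1),
\end{align*}
so $\E(T+1)\ge\nu s^l/(6a_l)$. Some marking attains this average.
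\end{proof}

Taking $\sigma=16\varepsilon$ recovers the classical worst-case order $\varepsilon^{-l/2}$. The second bound is the familiar one for strongly convex minimization; see \citet{Nemirovsky1983} and, for randomized algorithms, \citet{Woodworth2016}. The appendix proves it in the present model.

\begin{proposition}\label{prop:inner}
Let $\chi\ge35$. For every admissible algorithm and all sufficiently small $\varepsilon$, there is an instance with $\E\,T\ge\frac1{12}\sqrt\chi\,\log_4(1/\varepsilon)-C(\chi)$.
\end{proposition}

Let $T^\star(\varepsilon)$ be the infimum, over admissible algorithms, of the supremum of $\E\,T$ over instances. Combining both propositions with Theorem~\ref{thm:additive} determines its growth.

\begin{theorem}\label{thm:optimal}
If $\chi\ge35$ and $\sigma\le10^{-7}/l$, then all limit points of $T^\star(\varepsilon)/\log_4(1/\varepsilon)$ as $\varepsilon\to0$ lie between
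\begin{align*}
 \frac{\sqrt\chi}{24}+\frac{c_l}2\,\sigma^{-l/2}\quad\text{and}\quad5\sqrt\chi+2\cdot280^l\sigma^{-l/2}.
\end{align*}
\end{theorem}
\begin{proof}
The maximum of the two lower bounds is at least their mean. For the upper bound, choose $\delta$ so small that $(1+\delta)\kappa\le5\sqrt\chi$, which is possible since $\kappa<4\sqrt\chi+1\le5\sqrt\chi$.
\end{proof}

\section{Special Case}\label{sec:special}

We return to the linear-quadratic problem of \citet{Cunis2022}. Its dynamics are
\begin{align*}
 x_{t+1}=A(p)x_t+B(p)u_t+e(p)
\end{align*}
over a finite horizon. The cost is quadratic, with positive definite input weights and positive semidefinite state weights, and all data are smooth in $p$. Eliminating the states gives a function $J$ that is quadratic in $\bu$, with a positive definite Hessian depending smoothly on $p$. Since $\mathcal U$ and $\mathcal P$ are compact, Assumption~\ref{ass:main} holds for suitable constants, which may depend on the horizon. An oracle call is one forward and one adjoint simulation.

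Theorems~\ref{thm:fixed} and~\ref{thm:additive} thus apply to every such problem, with no condition on its stationary points. The lower bounds use nonquadratic costs, and we do not claim them for this subclass.

The random price does not remove spurious minima. Consider $x_1=1+pu$ with cost $\frac12(x_1^2+u^2)$, subject to $|u|\le1$ and $p\in[-1,2]$. In the original units,
\begin{align*}
 f_\xi(p)=\frac1{2(1+p^2)}+\xi p .
\end{align*}
For every $|\xi|<1/20$, we have $f_\xi'(-1)>0$ and $f_\xi(-1)>f_\xi(2)$. The design $p=-1$ is therefore a strict local minimum that is not global, and it is a fixed point of the proximal gradient iteration even with exact inner solutions. What the price controls is the number of designs that remain competitive at each scale.

\section{Conclusion}

For smooth design problems with a strongly convex inner problem, a fixed inner budget suffices for global convergence, at a linear rate for almost every linear price. Under a uniformly random price and at high accuracy, the expected cost is that of one inner solve plus that of a search. For large $\chi$ and small $\sigma$, this is optimal up to the factors stated in Theorem~\ref{thm:optimal}. It remains open how large the additive constant in Theorem~\ref{thm:additive} must be, and whether the result extends to state constraints that depend on the design.

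\begin{thebibliography}{22}

\bibitem[{Allgower and Georg(1990)}]{Allgower1990}
Allgower, E.L. and Georg, K. (1990). \emph{Numerical Continuation Methods}. Springer.

\bibitem[{Beck(2017)}]{Beck2017}
Beck, A. (2017). \emph{First-Order Methods in Optimization}. SIAM.

\bibitem[{Bolte et~al.(2014)Bolte, Sabach, and Teboulle}]{Bolte2014}
Bolte, J., Sabach, S., and Teboulle, M. (2014). Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Mathematical Programming}, 146, 459--494.

\bibitem[{Carnevale et~al.(2026)Carnevale, Bastianello, Schenato, Notarstefano, and Carli}]{Carnevale2026}
Carnevale, G., Bastianello, N., Schenato, L., Notarstefano, G., and Carli, R. (2026). Timescale separation through the lens of operator theory. arXiv:2608.02443.

\bibitem[{Cunis and Kolmanovsky(2022)}]{Cunis2022}
Cunis, T. and Kolmanovsky, I. (2022). Input-to-state stability of a bilevel proximal gradient descent algorithm. arXiv preprint, November 2022.

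\bibitem[{de~Montbrun and Gerchinovitz(2024)}]{Montbrun2024}
de~Montbrun, \'E. and Gerchinovitz, S. (2024). Certified multifidelity zeroth-order optimization. \emph{SIAM/ASA Journal on Uncertainty Quantification}, 12.

\bibitem[{Dorronsoro(1985)}]{Dorronsoro1985}
Dorronsoro, J.R. (1985). A characterization of potential spaces. \emph{Proceedings of the American Mathematical Society}, 95, 21--31.

\bibitem[{Du and Kearfott(1994)}]{Du1994}
Du, K. and Kearfott, R.B. (1994). The cluster problem in multivariate global optimization. \emph{Journal of Global Optimization}, 5, 253--265.

\bibitem[{Dudley(1974)}]{Dudley1974}
Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10, 227--236.

\bibitem[{Dym and Kovalsky(2019)}]{Dym2019}
Dym, N. and Kovalsky, S.Z. (2019). Linearly converging quasi branch and bound algorithms for global rigid registration. In \emph{International Conference on Computer Vision}.

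\bibitem[{Fomin and Gasnikov(2026)}]{Fomin2026}
Fomin, I. and Gasnikov, A.V. (2026). Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

\bibitem[{Garcia-Sanz(2019)}]{Garcia2019}
Garcia-Sanz, M. (2019). Control co-design: an engineering game changer. \emph{Advanced Control for Applications}, 1(1), e18.

\bibitem[{Gladin et~al.(2021)Gladin, Alkousa, and Gasnikov}]{Gladin2021}
Gladin, E., Alkousa, M., and Gasnikov, A. (2021). Solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other. \emph{Automation and Remote Control}, 82(10), 1679--1691.

\bibitem[{Kelner and Nikolova(2007)}]{Kelner2007}
Kelner, J.A. and Nikolova, E. (2007). On the hardness and smoothed complexity of quasi-concave minimization. In \emph{48th IEEE Symposium on Foundations of Computer Science}.

\bibitem[{Kovalev et~al.(2022)Kovalev, Gasnikov, and Malinovsky}]{Kovalev2022}
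Kovalev, D., Gasnikov, A., and Malinovsky, G. (2022). An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439.

\bibitem[{Minty(1962)}]{Minty1962}
Minty, G.J. (1962). Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29, 341--346.

\bibitem[{Munos(2011)}]{Munos2011}
Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. In \emph{Advances in Neural Information Processing Systems 24}.

\bibitem[{Nemirovsky and Yudin(1983)}]{Nemirovsky1983}
Nemirovsky, A.S. and Yudin, D.B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[{Robinson(1992)}]{Robinson1992}
Robinson, S.M. (1992). Normal maps induced by linear transformations. \emph{Mathematics of Operations Research}, 17(3), 691--714.

\bibitem[{Spielman and Teng(2004)}]{Spielman2004}
Spielman, D.A. and Teng, S.H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51(3), 385--463.

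\bibitem[{Vavasis(1992)}]{Vavasis1992}
Vavasis, S.A. (1992). Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57, 279--311.

\bibitem[{Woodworth and Srebro(2016)}]{Woodworth2016}
Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems 29}.

\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph*{Proof of Lemma~\ref{lem:flat}}
Reflect $v|_{Q_0}$ across the faces of $Q_0$ to obtain a $1$-Lipschitz map with period $16$ in each coordinate. Its Fourier coefficients $v_\omega\in\mathbb C^d$ satisfy $\sum_\omega|\omega|^2|v_\omega|^2\le l$, since the derivative has rank at most $l$ and norm at most $1$.

For a cube $S$ of level $j$, let $\Theta_S$ be the $L^2(S)$-projection of $v$ onto the affine maps, and put $E_S=r_j^{-2}\int_S|v-\Theta_S|^2$. Split $v$ into the frequencies with $|\omega|r_j\le1$ and the remainder. Approximate the first part on each cube by applying Poincar\'e's inequality twice, and approximate the second by zero. Poincar\'e's inequality is applied to each component, so its constant is independent of $d$. By Parseval's identity,
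\begin{align*}
 \sum_{S\text{ of level }j}E_S\le C(l)\sum_\omega|v_\omega|^2\min\{r_j^2|\omega|^4,r_j^{-2}\}.
\end{align*}
The minima sum over $j$ to at most $3|\omega|^2$. Hence the sum of $E_S$ over all cubes is at most $C(l)$.

Projection does not increase the $L^2(S)$-distance to the constant $v(z_S)$. As $S$ has side $2r_j/\sqrt l$, this gives
\begin{align*}
 \frac{r_j^2}{3l}\,\|D\Theta_S\|_{\mathrm F}^2\le r_j^2 .
\end{align*}
Thus $v-\Theta_S$ is $(1+\sqrt{3l})$-Lipschitz. If $S$ is not $\vartheta$-flat, then $|v-\Theta_S|>\vartheta r_j$ at some point of $S$. It then exceeds $\vartheta r_j/2$ on a fraction of $S$ that is bounded below in terms of $l$ and $\vartheta$. Therefore $r_j^l\le C(l,\vartheta)E_S$, and summation gives the result.

\paragraph*{Proof of Proposition~\ref{prop:inner}}
Set $\beta=(\chi-3)/8\ge4$, $x=\beta^{-1/2}$, and
\begin{align*}
 I=\big\lfloor\sqrt\beta\,\log_4\big(1/(8\sqrt{\beta\varepsilon})\big)\big\rfloor ,
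\end{align*}
with $\varepsilon$ so small that $I\ge1$. Split $\bu$ into $I$ blocks of $D$ coordinates. In block $i$, select one coordinate $y_i$ uniformly and independently. With $y_0=x/2$ and $w=\sqrt{1+|\bu|^2}$, define
\begin{align*}
 J_\tau(\bu)=|\bu|^2+\beta\sum_{i=1}^I\big(|y_{i-1}-y_i|-\tau w\big)_+^2 .
\end{align*}
Let $U$ and $P$ be indicators of unit balls, and let $\bu^0=0$.

We have $|\nabla w|\le1$, $\|\nabla^2w\|\le1/w$, and $|y_{i-1}-y_i|\le3w$. Almost everywhere, the Hessian of $J_\tau$ is therefore within $C(\beta,I)\tau$ of a matrix with spectrum in $[2,2+8\beta]$. Thus Assumption~\ref{ass:main} holds for small $\tau>0$, whatever $D$ is.

The unconstrained minimizer of $J_0$ has $|\bu|^2\le J_0(0)=1/4$. It satisfies $y_{I-1}=(1+x^2)y_I$ and $y_{i-1}=(2+x^2)y_i-y_{i+1}$ for $1\le i<I$. Backward induction gives $1\le y_{i-1}/y_i\le1+x+x^2\le(1-x)^{-1}$. As $1-x\ge4^{-x}$, it follows that $y_I\ge\frac x24^{-xI}\ge4\sqrt\varepsilon$.

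On the unit ball, $J_\tau\to J_0$ as $\tau\to0$, uniformly in $D$. Fix $\tau\le\sqrt\varepsilon$ so small that the constrained minimizer of $J_\tau$ has $y_I\ge3\sqrt\varepsilon$. By strong convexity, no point with $|y_I|\le\tau$ is $\varepsilon$-optimal.

Consider a modified oracle that uses only the terms $i\le t$ at the $t$-th call, and regard the output as a last query. The $t$-th query is then independent of the selections in the blocks $t,\dots,I$. At most $4/\tau^2$ of its coordinates have magnitude $\tau w/2$ or more. Take $D\ge24I/\tau^2$. With probability at least $5/6$, each query $t\le I$ satisfies $|y_i|<\tau w/2$ for all $i\ge t$.

On this event, the omitted terms vanish near each of these queries, so the modified and the true oracle agree. Moreover, a feasible output after fewer than $I$ calls has $|y_I|\le\tau$ and is incorrect. An admissible algorithm therefore has $T\ge I$ with probability at least $2/3-1/6=1/2$. Some selection thus gives $\E\,T\ge I/2$. The claim follows from $\sqrt\beta\ge\sqrt\chi/3$.

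\end{document}
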